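\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rR}{\mathbb R}
\newcommand{\rH}{\mathbb H}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cU}{{\cal U}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\title{{\bf Estimation of locally analytic distribution functions under supersmooth measurement errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When measurement errors are normal, or more generally supersmooth, the value of a distribution function at a point can be estimated over the usual smoothness classes only at a logarithmic rate. We study the case in which the distribution function has a bounded analytic continuation to a complex neighborhood of the point and is arbitrary elsewhere. The error distribution is known, and the neighborhood satisfies a mild geometric condition.
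\par
We determine the minimax risk up to a constant factor for a class of errors that includes the normal, Cauchy and logistic laws. For $N(0,\sigma^2)$ errors and a disc of radius $r$ centered at the point, its order is $(\ln n)^{-1/6}\exp\{-2r\sqrt{\ln n}/(3\sqrt3\,\sigma)\}$. For Cauchy and logistic errors it is a power of $n$ times a power of $\ln n$, and both exponents are given by harmonic measures. For all these errors, one estimator can attain the minimax exponents for two convex neighborhoods if and only if the neighborhoods are nested. At each fixed distribution, however, a single data-driven estimator attains the exponent of every convex neighborhood to which that distribution function continues.
\end{abstract}
\noindent{\bf Keywords: adaptive estimator, analytic continuation, deconvolution, harmonic measure, minimax risk.}

\section{Introduction}
The motivation for this work is the estimation of a proportion, such as the prevalence of a disease, when the variable that defines it is measured with error. The target is then the value $F_X(x_0)$ of a distribution function at one threshold. For normal errors the theory is discouraging. Carroll and Hall (1988) and Fan (1991) showed that the optimal rates over classes of finite smoothness are logarithmic. Dattner and Reiser (2013), using the inversion estimator of Dattner, Goldenshluger and Juditsky (2011), obtained such rates for $F_X(x_0)$ over Sobolev classes without tail conditions, and showed that adaptation to the smoothness index is free.
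\par
Two observations of Dattner and Reiser (2013) lie outside their theory. They note that their simulation results under normal errors are better than the rates suggest, and mention the small error variance (Fan, 1992) as a possible reason. They also present an example as evidence that their adaptive estimator follows the smoothness of the distribution from one quantile to another. Both observations lead to the question of what can be gained from regularity of $F_X$ {\em near $x_0$ alone}. The gamma distribution in their simulations is typical. It has only finite smoothness on the line, because of the origin, but it is analytic at every point at which it is estimated. Beta, Weibull and lognormal distributions, with or without an added atom at zero, are likewise analytic away from the ends of their supports.
\par
Rates faster than logarithmic are known when the density is analytic or supersmooth on the whole line; see Pensky and Vidakovic (1999), Butucea and Tsybakov (2008), Butucea and Comte (2009), and Kim and Sen (2026). A single jump or kink, however far from $x_0$, violates these assumptions. Mynbaev, Martins-Filho and Brown (2026) replace global smoothness by a local modulus of continuity, and their rates for supersmooth errors are again logarithmic. Functions that are analytic in a bounded domain were studied for direct observations by Ibragimov (2001). In numerical analysis, filters are known that recover a function from exact Fourier data with exponential accuracy at its points of analyticity (Tanner, 2006). We know of no minimax result for deconvolution under local analyticity. The difficulty is that a supersmooth error hides all high frequencies, so that the irregular part of $F_X$ far from $x_0$ cannot simply be cut away.
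\par
We assume that $F_X$ has a bounded analytic continuation to a complex domain $\Omega$ containing $x_0$, and we assume nothing about it elsewhere. The domain may be any bounded convex domain symmetric about the real axis, and in Theorems 1 and 2 it need not be convex. The error law is known. Its characteristic function decays like $\exp(-\gamma|\omega|^\beta)$, up to a power of $|\omega|$, and for the lower bounds we impose a corresponding bound on its derivative. Our results are the following.
\begin{enumerate}
\item We find the exact order of the minimax risk for $\beta\geq3/2$, which includes normal errors, and for $\beta=1$, which includes Cauchy and logistic errors. In the first case the risk is smaller than every power of $1/\ln n$, and in the second it is polynomial in $n$. It is determined by the way in which a planar Brownian motion, started at $x_0$, leaves the union of $\Omega$ and the upper half-plane. For the other values of $\beta$ we find the leading term of the logarithm of the risk.
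\item For $\beta\geq1$ we give an explicit weighted inversion formula that attains the optimal exponent. The unweighted formula with its usual cutoff converges only logarithmically on these classes.
\item For $\beta\geq1$ we show that the minimax exponents of two convex domains can be attained simultaneously if and only if one domain contains the other. If uniformity over the classes is given up, one estimator attains, at each fixed $F_X$, the exponents of all the convex domains to which $F_X$ continues.
\end{enumerate}
Several of our tools are classical. Harmonic measure governs the stability of analytic continuation through the two-constants theorem (see Trefethen, 2020), and conformal maps give optimal continuations of truncated power series (see Costin and Dunne, 2022). Our explicit estimator adapts the Carleman--Goluzin--Krylov formula (Aizenberg, 1993). The passage from a modulus of continuity to an affine estimator follows Donoho (1994).
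\par
Section 2 presents the estimators and the theory, Section 3 works out examples, and Section 4 is a discussion. The proofs are in the appendix.

\section{The estimation method}
\subsection{Model and minimax rates}
We observe
\begin{equation}\label{eq:model}
Y_j=X_j+\epsilon_j,\qquad j=1,\ldots,n,
\end{equation}
where all the variables on the right are independent, the $X_j$ have distribution function $F_X$, and the $\epsilon_j$ have a known density $f_\epsilon$. We write $\phi_X$, $\phi_\epsilon$ and $\phi_F$ for the characteristic functions of $X_j$, of $\epsilon_j$ and of a distribution $F$. The empirical distribution function and the empirical characteristic function of the data are $\hat F_Y$ and $\hat\phi_Y$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity for large $n$.

\begin{assumption}\label{as:1}
There are constants $\beta,\gamma,c_0,c_1>0$ and $\nu\geq0$ such that
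\[
c_0(1+\omega)^\nu e^{-\gamma\omega^\beta}\leq|\phi_\epsilon(\omega)|\leq c_1(1+\omega)^\nu e^{-\gamma\omega^\beta},\qquad\omega\geq0.
\]
\end{assumption}
\begin{assumption}\label{as:2}
The function $\phi_\epsilon$ is continuously differentiable on $(0,\infty)$, and there $|\omega\phi_\epsilon'(\omega)|\leq c_2(1+\omega)^{\nu+\beta}e^{-\gamma\omega^\beta}$ for some constant $c_2$.
\end{assumption}
Assumption~\ref{as:2} is used only in lower bounds. Both assumptions hold for the $N(0,\sigma^2)$ law ($\beta=2$, $\gamma=\sigma^2/2$, $\nu=0$) and for all symmetric stable laws. They hold with $\beta=1$ for the Cauchy law ($\nu=0$, $\gamma$ the scale), the standard logistic law ($\nu=1$, $\gamma=\pi$) and Student's law with $k\geq1$ degrees of freedom ($\nu=(k-1)/2$, $\gamma=\sqrt k$).

\begin{definition}
A bounded domain $\Omega\subset\mathbb C$ containing $x_0$ is {\em admissible} if it is symmetric about the real axis, its boundary is a Jordan curve that meets this axis in exactly two points $a<b$, and for some $c>0$
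\[
{\rm dist}(x,\partial\Omega)\geq c\min\{x-a,b-x\},\qquad a<x<b.
\]
For $M\geq1$, the class $\cA(\Omega,M)$ consists of all distribution functions on $\rR$ whose restriction to $(a,b)$ extends to a holomorphic function on $\Omega$ of modulus at most $M$.
\end{definition}
Every bounded convex symmetric domain containing $x_0$ is admissible. Outside $(a,b)$ a member of $\cA(\Omega,M)$ may have atoms, a singular part and arbitrary tails. For a class $\cA$ put
\[
R_n(\cA):=\inf_{\hat F}\sup_{F_X\in\cA}\Big\{E|\hat F-F_X(x_0)|^2\Big\}^{1/2},
\qquad
\lambda_n:=\Big(\frac{\ln n}{2\gamma}\Big)^{1/\beta},
\]
where the infimum is over all estimators.
\par
The rates depend on $\Omega$ through the domains
\[
G:=\rH\cup\Omega,\qquad D_h:=\{z\in G:\Im z<h\},\quad h>0,
\]
where $\rH$ is the open upper half-plane. Start a planar Brownian motion at $x_0$. Let $Z$ be the point at which it leaves $G$, and $Z_h$ the point at which it leaves $D_h$. Define
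\[
m:=E|\Im Z|,\qquad q:=P(Z\in\rR),\qquad
p(h):=P(\Im Z_h=h),\qquad q(h):=P(Z_h\in\rR).
\]
Thus $m>0$ is the mean depth of the exit point, and the other three numbers are harmonic measures lying in $(0,1)$.

\begin{theorem}\label{th:rates}
Consider model (\ref{eq:model}) under Assumptions~\ref{as:1}--\ref{as:2}. Let $\Omega$ be admissible, $M\geq1$ and $R_n=R_n(\cA(\Omega,M))$.
\begin{enumerate}
\item[(i)] If $\beta\geq3/2$, then
\[
R_n\asymp\lambda_n^{-q}\exp(-m\lambda_n).
\]
\item[(ii)] If $1<\beta<3/2$, then $\ln R_n=-m\lambda_n+O(\lambda_n^{3-2\beta})$.
\item[(iii)] If $\beta=1$, then
\[
R_n\asymp n^{-p(\gamma)/2}\,(\ln n)^{-(1+\nu)p(\gamma)-q(\gamma)}.
\]
\item[(iv)] If $\beta<1$, then $\ln(\sqrt n\,R_n)\asymp(\ln n)^\beta$.
\end{enumerate}
The upper bounds require only Assumption~\ref{as:1}. The implied constants may depend on $\Omega$, $M$, $x_0$ and the error law.
\end{theorem}

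The domain $G$ appears for the following reason. The positive frequencies of any distribution define a holomorphic function on $\rH$, and local analyticity continues this function to $G$. The data determine it accurately high above the real axis, and its value is needed at $x_0$. The factors $\lambda_n^{-q}$ and $(\ln n)^{-q(\gamma)}$ come from the monotonicity of $F_X$, which limits the size of rapid oscillations outside $(a,b)$.
\par
For $\beta\geq1$ we call
\[
\cE(\Omega):=m\quad\mbox{if }\beta>1,\qquad\cE(\Omega):=\gamma p(\gamma)\quad\mbox{if }\beta=1
\]
the {\em exponent} of $\Omega$. By Theorem~\ref{th:rates}, $\ln R_n\sim-\cE(\Omega)\lambda_n$.

\begin{remark}\label{rem:ord}
For ordinary smooth errors the shape of $\Omega$ does not affect the order of the risk. Suppose, in place of Assumptions~\ref{as:1}--\ref{as:2}, that for some $\alpha>1$ the function $(1+\omega)^\alpha|\phi_\epsilon(\omega)|$ is bounded away from zero and infinity, and that $(1+\omega)^\alpha\phi'_\epsilon(\omega)$ is continuous and bounded, on $(0,\infty)$. Then $R_n\asymp n^{-1/2}(\ln n)^{\alpha-1/2}$. The Laplace and gamma errors in the simulations of Dattner and Reiser (2013) have $\alpha=2$.
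\end{remark}

\subsection{Deconvolution estimator}
The estimator studied by Dattner and Reiser (2013) is
\begin{equation}\label{eq:old}
\hat F_\lambda=\frac12-\frac1\pi\int_0^\lambda\frac1\omega\Im\Big\{e^{-i\omega x_0}\frac{\hat\phi_Y(\omega)}{\phi_\epsilon(\omega)}\Big\}d\omega.
\end{equation}
It cannot attain the rates of Theorem~\ref{th:rates} with their choice $\lambda\sim\lambda_n$. A point mass at any $x>b$ belongs to $\cA(\Omega,M)$, and for it the bias of (\ref{eq:old}) is $\pi^{-1}\int_{\lambda(x-x_0)}^\infty t^{-1}\sin t\,dt$. Let $\lambda(x-x_0)$ be the first multiple of $\pi$ above $\lambda(b-x_0)$. The bias is then of order $1/(1+\lambda)$, which is logarithmic in $n$.
\par
We modify (\ref{eq:old}) in two ways. First, the low frequencies are treated separately, so that no moment condition is needed. Fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let $\kappa(z):=(2\pi)^{-1}\int\chi(\omega)e^{i\omega z}d\omega$. By Wiener's lemma, if the Fourier transform of an integrable function has no zeros on a compact set, its reciprocal agrees there with the transform of an integrable function. Hence there is a real $k\in L^1(\rR)$ with $k*f_\epsilon=\kappa$. The statistic
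\[
T_n:=(\hat F_Y*k)(x_0)
\]
is an average of independent variables bounded by $\|k\|_1$, and its mean is $(F_X*\kappa)(x_0)$. Here $*$ denotes convolution of functions.
\par
Second, the factor $e^{-i\omega x_0}$ is replaced by a weight that depends on $\Omega$. Put $h_n:=\gamma\lambda_n^{\beta-1}$ and $p_n:=p(h_n)$. Let $\Psi$ map $D_{h_n}$ conformally onto the strip $0<\Re w<1$, taking the line $\Im z=h_n$ onto the line $\Re w=1$ and $x_0$ to $p_n$. With $z(s):=\Psi^{-1}(1+is)$, define
\begin{eqnarray}
W(\omega)&:=&\int_{-\infty}^\infty e^{-i\omega\overline{z(s)}}\,n^{(1-p_n-is)/2}\,\frac{\sin\pi p_n}{2(\cosh\pi s+\cos\pi p_n)}\,ds,\nonumber\\
\hat F_\Omega&:=&T_n-\frac1\pi\int_1^{\lambda_n}\frac{1-\chi(\omega)}\omega\Im\Big\{W(\omega)\frac{\hat\phi_Y(\omega)}{\phi_\epsilon(\omega)}\Big\}d\omega.\label{eq:new}
\end{eqnarray}

\begin{theorem}\label{th:linear}
Let Assumption~\ref{as:1} hold with $\beta\geq1$, and let $\Omega$ be admissible. For every $M\geq1$ there is a constant $C$ such that, for all large $n$,
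\[
\sup_{F_X\in\cA(\Omega,M)}\Big\{E|\hat F_\Omega-F_X(x_0)|^2\Big\}^{1/2}\leq Cn^{-p_n/2}\ln\ln n.
\]
The right side equals $\exp\{-(\cE(\Omega)+o(1))\lambda_n\}$. If $\beta=1$ or $\beta\geq3/2$, it is within a power of $\ln n$ of the rate in Theorem~\ref{th:rates}.
\end{theorem}

\subsection{Adaptive deconvolution estimator}
The estimator (\ref{eq:new}) does not use $M$, but it uses $\Omega$. To remove this dependence we intersect confidence intervals, in the spirit of Lepski (1990). The intervals are obtained by the neighborhood method of Donoho (1988). Let $\delta_n:=(\lambda_n/n)^{1/2}\ln n$, and let $\cC_n$ be the set of all distribution functions $F$ such that
\begin{equation}\label{eq:conf}
|T_n-(F*\kappa)(x_0)|+\Big\{\int_0^{2\lambda_n}|\hat\phi_Y-\phi_F\phi_\epsilon|^2d\omega\Big\}^{1/2}<\delta_n.
\end{equation}
Let $J(\Omega,M)$ be the closure of $\{F(x_0):F\in\cC_n\cap\cA(\Omega,M)\}$. By convexity this is an interval, possibly empty. Its end points are measurable, because the inequality in (\ref{eq:conf}) is strict and they can be computed from a countable dense subset of the class. We form two estimators.
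\par
Given $M$ and a countable family of admissible domains that is totally ordered by inclusion, the intervals $J(\Omega,M)$ are nested. Let $\hat F_A$ be the midpoint of the intersection of the nonempty ones, or $1/2$ if all are empty. An example of such a family is that of the discs centered at $x_0$ with rational radii.
\par
The second estimator needs no input except the data and the error law. Enumerate the pairs $(\Omega_j,M_j)$ in which $\Omega_j$ is an admissible convex polygon with rational vertices and $M_j$ is a positive integer. Set $K_0=[0,1]$. Let $K_j=K_{j-1}\cap J(\Omega_j,M_j)$ if this set is nonempty, and $K_j=K_{j-1}$ otherwise. Let $\hat F_U$ be the midpoint of $K_n$.

\begin{theorem}\label{th:adapt}
Let Assumption~\ref{as:1} hold with $\beta\geq1$. For every admissible $\Omega$ and $M\geq1$ there is a nonrandom sequence $\varphi_n(\Omega,M)=\exp\{-(\cE(\Omega)+o(1))\lambda_n\}$, which is $O(\lambda_n^{-q}e^{-m\lambda_n})$ if $\beta\geq3/2$, such that the following hold.
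\begin{enumerate}
\item[(i)] For large $n$, the length of $J(\Omega,M)$ never exceeds $\varphi_n(\Omega,M)$, and for every $F_X\in\cA(\Omega,M)$ the interval contains $F_X(x_0)$ with probability at least $1-n^{-2}$.
\item[(ii)] For every $\Omega$ in the ordered family and large $n$, the root mean square error of $\hat F_A$ is at most $\varphi_n(\Omega,M)$, uniformly over $\cA(\Omega,M)$.
\item[(iii)] For every fixed $F_X$ and every convex admissible $\Omega$ to which $F_X$ continues holomorphically from $\Omega\cap\rR$,
\[
\limsup_{n\to\infty}\frac1{\lambda_n}\ln\Big\{E|\hat F_U-F_X(x_0)|^2\Big\}^{1/2}\leq-\cE(\Omega).
\]
\end{enumerate}
\end{theorem}

Thus, for normal errors and fixed $M$, adaptation along nested domains costs only a constant factor, as it does along the Sobolev scale. The next theorem shows that the nesting is essential. In particular, part (iii) cannot be made uniform over the classes.

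\begin{theorem}\label{th:union}
Let Assumptions~\ref{as:1}--\ref{as:2} hold with $\beta\geq1$. If $\Omega_1$ and $\Omega_2$ are convex and admissible and $M\geq1$, then
\[
\ln R_n\big(\cA(\Omega_1,M)\cup\cA(\Omega_2,M)\big)\sim-\cE(\Omega_1\cap\Omega_2)\lambda_n.
\]
If neither domain contains the other, then $\cE(\Omega_1\cap\Omega_2)<\min\{\cE(\Omega_1),\cE(\Omega_2)\}$. Consequently, an estimator that attains the minimax exponent on both classes exists if and only if the domains are nested.
\end{theorem}

In terms of the exponent, knowing that $F_X$ is analytic in one of two domains is worth no more than knowing that it is analytic in their intersection. For $\beta=1$ the loss is a power of $n$. The risk over unions of convex classes was studied in the white noise model by Cai and Low (2004).

\section{Examples}
\subsection{A disc}
Let $\Omega$ be the disc with diameter $(a,b)$. By Lemma~\ref{lem:geom} in the appendix, $m=\Im\psi(x_0)$, where $\psi$ maps $G$ conformally onto $\rH$ and $\psi(z)=z+O(1/z)$ at infinity. The function $(z-b)/(z-a)$ maps $G$ onto the sector $0<\arg<3\pi/2$. Therefore
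\[
\psi(z)=\frac{a+b}2+\frac{b-a}3\cdot\frac{1+w}{1-w},\qquad w=\Big(\frac{z-b}{z-a}\Big)^{2/3}.
\]
At $x_0$ we have $\arg w=2\pi/3$, and the real part of the boundary of $G$ corresponds to $\arg w=0$. This gives
\begin{equation}\label{eq:disc}
q=\frac13,\qquad m=\frac{b-a}{\sqrt3\,(\varrho+1+\varrho^{-1})},\qquad\varrho:=\Big(\frac{b-x_0}{x_0-a}\Big)^{2/3}.
\end{equation}
For the disc of radius $r$ centered at $x_0$ and $N(0,\sigma^2)$ errors, Theorem~\ref{th:rates} becomes
\[
R_n\asymp(\ln n)^{-1/6}\exp\Big\{-\frac{2r}{3\sqrt3\,\sigma}\sqrt{\ln n}\Big\}.
\]
For densities analytic in the whole strip $|\Im z|<r$, the logarithm of the pointwise risk is asymptotic to $-(r/\sigma)\sqrt{\ln n}$ (Butucea and Tsybakov, 2008). The disc retains the fraction $2/(3\sqrt3)\approx0.385$ of this exponent.
\par
For the same disc and Cauchy errors with scale $\gamma$, the power of $n$ in the risk is $-p(\gamma)/2$, where
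\[
\frac2{3\sqrt3}\cdot\frac r{r+\gamma}\leq p(\gamma)\leq\frac r{r+\gamma}.
\]
The right inequality follows by comparing $D_\gamma$ with the strip $-r<\Im z<\gamma$. The left one follows from (\ref{eq:poisson}) below, since $\Im\psi(z)\leq\Im z+r$.

\subsection{Gamma, Weibull and lognormal distributions}
These distribution functions continue from $(0,\infty)$ to the half-plane $\Re z>0$, also after an atom at zero is added. For $x_0>0$, Theorem~\ref{th:adapt}(iii) therefore applies to every disc with diameter $(0,b)$, $b>x_0$. By (\ref{eq:disc}), $m\to\infty$ as $b\to\infty$. Hence, under normal errors, the root mean square error of $\hat F_U$ at each of these distributions is $o(e^{-K\sqrt{\ln n}})$ for every $K$. The estimator is told neither the family nor the position of the singularity.

\section{Discussion}
We have shown that analyticity near a single point is enough to remove the logarithmic barrier of supersmooth deconvolution at that point, whatever the distribution does elsewhere. For $\beta\geq1$ the gain depends on the whole shape of the domain of analyticity. This dependence is also the reason why uniform adaptation fails for domains that are not nested.
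\par
The results are asymptotic, and for normal errors the minimax rate is still slower than any power of $n$. They complement the explanation by small error variance, and we make no claim about which effect dominates at a given sample size. For $1<\beta<3/2$ and for $\beta<1$ we have not determined the exact order of the risk. We have also taken the error law to be known. Treating an estimated error law, and implementing (\ref{eq:new}) and (\ref{eq:conf}) numerically, are natural next steps.

\appendix
\section{Appendix}
Below, $c$ and $C$ are positive constants that may depend on the domains, $M$, $x_0$ and the error law. They do not depend on $n$, $h$, $\delta$ or the distributions in the class. We write $\tilde v(\omega):=\int e^{-i\omega x}v(x)dx$ and $d(x):=\min\{|x-a|,|x-b|\}$, and we fix $r_0>1+\sup_\Omega|z|$. The boundary of $D_h$ consists of the two rays $\Sigma:=\rR\setminus(a,b)$, the lower arc $\Gamma$ of $\partial\Omega$, and the line $L_h:=\{\Im z=h\}$. The law of $Z_h$, which is the harmonic measure of $D_h$ at $x_0$, is denoted by $\Pi_h$.
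\par
We use two facts from Garnett (2007, Chapters II and III). The first is Jensen's inequality: if $U$ is bounded and holomorphic in the unit disc, then $\ln|U(0)|$ is at most the mean of the logarithm of the modulus of its nontangential boundary values. The second is Kolmogorov's inequality: the Hilbert transform of $v\in L^1(\rR)$ exceeds $s$ in modulus on a set of Lebesgue measure at most $C\|v\|_1/s$.

\subsection{Auxiliary results}
\begin{lemma}\label{lem:geom}
There is a conformal map $\psi$ of $G$ onto $\rH$ with $\psi(z)=z+O(1/z)$ at infinity. It satisfies $\Im\psi(z)\geq\Im z$ and $\Im\psi(x_0)=m$. Moreover, for all $h>0$,
\[
m-Ch^{-2}\leq hp(h)\leq m,\qquad q(h)\geq q-p(h),\qquad p(h)\geq1-Ch.
\]
\end{lemma}
\begin{proof}
On the Riemann sphere $G$ is a Jordan domain. A conformal map onto $\rH$ thus extends to a homeomorphism of the closures, and we may let it fix $\infty$. Near infinity $G$ coincides with $\rH$, so by reflection the map has a simple pole there, with real coefficients. An affine change gives the stated normalization. The function $\Im\psi(z)-\Im z$ is bounded and harmonic in $G$, with boundary values $|\Im z|$. Hence it is nonnegative and equals $m$ at $x_0$. It is also at most $C/h$ on $L_h$. Since $\Im\psi$ is bounded in $D_h$ and vanishes on $\Sigma\cup\Gamma$,
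\begin{equation}\label{eq:poisson}
m=\int_{L_h}\Im\psi\,d\Pi_h.
\end{equation}
So $hp(h)\leq m\leq(h+C/h)p(h)$, which gives the first pair of inequalities. The next one holds because $Z=Z_h$ unless $Z_h\in L_h$. For the last, let $2r={\rm dist}(x_0,\partial\Omega)$; we may assume $h<r$. The half-disc $\{|z-x_0-ih|<r,\ \Im z<h\}$ lies in $D_h$, and the harmonic measure of its circular side at $x_0$ is $(4/\pi)\arctan(h/r)$.
\end{proof}

The next lemma is the basis of all the upper bounds.

\begin{lemma}\label{lem:stab}
Let $v\in L^1(\rR)$ be real with $|v|\leq K$. Suppose that its restriction to $(a,b)$ has a holomorphic extension to $\Omega$, also denoted by $v$ and bounded by $K$. Then
\begin{equation}\label{eq:V}
V(z):=\frac1{\pi i}\int\frac{v(x)}{x-z}dx=\frac1\pi\int_0^\infty e^{i\omega z}\tilde v(\omega)d\omega,\qquad z\in\rH,
\end{equation}
continues holomorphically to $G$, with $|\Re V|\leq3K$ and $\Re V(x_0)=v(x_0)$. If $h,\xi,\eta>0$ satisfy
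\[
\|v\|_1\leq\xi,\qquad\int_0^\infty|\tilde v(\omega)|^2e^{-2h\omega}d\omega\leq\eta^2,
\]
then, with $C$ depending only on $\Omega$, $x_0$ and $K$,
\begin{equation}\label{eq:stab}
|v(x_0)|\leq C\,(\eta/\sqrt h)^{p(h)}\,\xi^{q(h)}.
\end{equation}
\end{lemma}
\begin{proof}
1$^0$. In $\rH$, $\Re V$ is the Poisson integral of $v$. So $|\Re V|\leq K$ there, and $\Re(V-v)$ tends to zero at the points of $(a,b)$. By reflection $V-v$ continues to $\Omega$, and in the lower half of $\Omega$ we get $V(z)=2v(z)-\overline{V(\bar z)}$. This proves the first assertion.
\par
2$^0$. For $w=x+iy$ with $|x|\leq\pi/4$, the identity
\[
|\tan w|^2=\frac{\sin^2x+\sinh^2y}{\cos^2x+\sinh^2y}
\]
shows that $|x|\leq|\tan w|\leq\min\{1,C|w|\}$. Hence $U:=\tan\{\pi V/(12K)\}$ satisfies $|U|\leq\min\{1,C|V|\}$ in $G$, and $|v(x_0)|\leq C|U(x_0)|$. Transfer $U$ to the disc by a conformal map of $D_h$ that takes $x_0$ to the center. This map extends conformally across $L_h$ and the open rays, so it preserves nontangential limits there. Jensen's inequality and the bound $|U|\leq1$ on $\Gamma$ give
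\begin{equation}\label{eq:jensen}
\ln|v(x_0)|\leq C+\int_{L_h}\ln|V|\,d\Pi_h+\int_\Sigma\ln|V|\,d\Pi_h.
\end{equation}
\par
3$^0$. On $L_h$, the measure $\Pi_h$ is dominated by the harmonic measure of the half-plane $\Im z<h$, whose density is at most $1/(\pi h)$. By Plancherel's theorem $\int|V(x+ih)|^2dx\leq\eta^2$. Using $\ln y\leq y^2$, we obtain
\[
\int_{L_h}\ln\big(|V|\sqrt h/\eta\big)d\Pi_h\leq1.
\]
On $\Sigma$, the measure $\Pi_h$ is dominated by the harmonic measure of $\mathbb C\setminus\Sigma$, whose density is
\[
\frac{\sqrt{(x_0-a)(b-x_0)}}{\pi|x-x_0|\sqrt{(x-a)(x-b)}}\leq Cd(x)^{-1/2}.
\]
Thus a subset of $\Sigma$ of Lebesgue measure $l$ has $\Pi_h$-measure at most $C\sqrt l$. By the inequalities of Kolmogorov and Markov, $|V|>s\xi$ on a subset of $\rR$ of Lebesgue measure at most $C/s$. Therefore
\[
\int_\Sigma\ln(|V|/\xi)\,d\Pi_h\leq C\int_1^\infty s^{-3/2}ds.
\]
Substituting the two bounds in (\ref{eq:jensen}) proves (\ref{eq:stab}).
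\end{proof}

For $\mu\geq1$ let $\kappa_\mu(x):=\mu\kappa(\mu x)$. Every distribution function satisfies $\|F-F(\cdot-t)\|_1=|t|$. It follows that $F-F*\kappa_\mu$ is bounded by $C$ on $\rR$, that
\begin{equation}\label{eq:high}
\|F-F*\kappa_\mu\|_1\leq C/\mu,
\end{equation}
and that its Fourier transform is $\{1-\chi(\omega/\mu)\}\overline{\phi_F(\omega)}/(i\omega)$. Put $v_F:=F-F*\kappa$. Since $|\kappa(x+iy)|\leq C/(1+x^2)$ for $|y|\leq r_0$, the function $F*\kappa$ is holomorphic and bounded by $C$ on $\Omega$. So Lemma~\ref{lem:stab} applies to $v_F$, with the same $K$ for all $F\in\cA(\Omega,M)$.

\subsection{Proof of Theorem 1}
Let $\cU$ be the set of differences $u=F_1-F_2$ of members of $\cA(\Omega,M)$. It is convex and symmetric. For such a $u$, let $Au$ be the difference of the two densities of $Y_1$, and let ${\cal L}(u):=u(x_0)-(u*\kappa)(x_0)$. With $\Delta:=|\phi_{F_1}-\phi_{F_2}|$ we have $\|Au\|_2^2=\pi^{-1}\int_0^\infty\Delta^2|\phi_\epsilon|^2d\omega$. Define the modulus
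\[
w(\delta):=\sup\{|{\cal L}(u)|:u\in\cU,\ \|Au\|_2\leq\delta\}.
\]
We also fix a Cauchy distribution function $F_*$, with density $f_*$, whose scale is so large that $F_*$ is holomorphic and $|F_*|\leq3/4$ on $\Omega$.

\subsubsection{Bounding the modulus}
\begin{lemma}\label{lem:mod}
Let Assumption~\ref{as:1} hold. For small $\delta$, put $N=\ln(1/\delta)$ and $\lambda=(N/\gamma)^{1/\beta}$. Then
\[
w(\delta)\leq
\begin{cases}
C\lambda^{-q}\exp(-m\lambda+C\lambda^{3-2\beta}),&\beta>1,\\
C\delta^{p(\gamma)}\lambda^{-(1+\nu)p(\gamma)-q(\gamma)},&\beta=1,\\
\delta\exp(CN^\beta),&\beta<1.
\end{cases}
\]
\end{lemma}
\begin{proof}
Take $u\in\cU$ with $\|Au\|_2\leq\delta$, and let $v=u-u*\kappa$.
\par
1$^0$. Let $\beta\geq1$. Put $\mu=\theta\lambda$, where $\theta\in(0,1/2)$ is a constant, and $v_1=u-u*\kappa_\mu$. The transform of $v-v_1$ is supported in $1\leq|\omega|\leq2\mu$ and is bounded by $\Delta/|\omega|$. By Fourier inversion and the Cauchy--Schwarz inequality, $v-v_1$ is entire and
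\[
\sup_\Omega|v-v_1|\leq C\delta\exp\{2\mu r_0+\gamma(2\mu)^\beta\}\leq C\delta^{1-2\theta(1+r_0/\gamma)}.
\]
Choose $\theta$ so that the last exponent exceeds $p(\gamma)$. This bound is then negligible compared with the one claimed, both for $\beta=1$ and for $\beta>1$. So it suffices to bound $v_1(x_0)$. The function $v_1$ satisfies the conditions of Lemma~\ref{lem:stab} with $K=C$ and, by (\ref{eq:high}), with $\xi=C/\lambda$. Also
\begin{equation}\label{eq:eta}
\int_0^\infty|\tilde v_1|^2e^{-2h\omega}d\omega\leq\int_\mu^\infty\Delta^2\omega^{-2}e^{-2h\omega}d\omega.
\end{equation}
\par
If $\beta=1$, take $h=\gamma$. By Assumption~\ref{as:1}, (\ref{eq:eta}) is at most $C\delta^2\lambda^{-2-2\nu}$, and (\ref{eq:stab}) gives the claim.
\par
If $\beta>1$, take $h=\gamma\lambda^{\beta-1}$, so that $e^{-h\lambda}=\delta$. For $\omega\leq\lambda$ we have $e^{-h\omega}\leq e^{-\gamma\omega^\beta}\leq C|\phi_\epsilon(\omega)|$, and for $\omega>\lambda$ we have $\Delta e^{-h\omega}\leq2\delta$. Hence (\ref{eq:eta}) is at most $C\delta^2$. Since $h\geq1$ for small $\delta$, (\ref{eq:stab}) gives
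\[
|v_1(x_0)|\leq C\exp\{-\lambda hp(h)\}\lambda^{-q(h)}.
\]
By Lemma~\ref{lem:geom}, $\lambda hp(h)\geq m\lambda-C\lambda^{3-2\beta}$ and $\lambda^{-q(h)}\leq\lambda^{-q+m/h}\leq C\lambda^{-q}$.
\par
2$^0$. Let $\beta<1$. Apply Lemma~\ref{lem:stab} to $v$ itself, with $\xi=C$ and $h=N^{\beta-1}$. As $\sup_{\omega\geq0}(\gamma\omega^\beta-h\omega)\leq CN^\beta$, we may take $\eta=\delta\exp(CN^\beta)$. By Lemma~\ref{lem:geom}, $\delta^{p(h)}\leq\delta\exp(ChN)=\delta\exp(CN^\beta)$, and the claim follows.
\end{proof}

\subsubsection{Bounding the risk from above}
Let $\delta=n^{-1/2}$, for which $\lambda=\lambda_n$ in Lemma~\ref{lem:mod}. Let $\|\cdot\|_{\cU}$ be the Minkowski functional of $\cU$ on its linear span. By homogeneity,
\[
|{\cal L}(u)|\leq w(\delta)\{\|u\|_{\cU}+\|Au\|_2/\delta\}.
\]
Use the Hahn--Banach theorem to extend the functional $(u,Au)\mapsto{\cal L}(u)$ to the product of this span with $L^2(\rR)$. We obtain $\ell\in L^2(\rR)$ such that
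\[
\|\ell\|_2\leq w(\delta)/\delta,\qquad\Big|{\cal L}(u)-\int\ell\,Au\Big|\leq w(\delta),\quad u\in\cU.
\]
Consider the estimator
\[
T_n+v_{F_*}(x_0)+\frac1n\sum_{j=1}^n\ell(Y_j)-\int\ell\,(f_**f_\epsilon).
\]
Taking $u=F_X-F_*$ shows that its bias is at most $w(\delta)$. The density $f_\epsilon$ is bounded because $\phi_\epsilon$ is integrable, so the variance is at most $C(1+\|\ell\|_2^2)/n$. Therefore
\begin{equation}\label{eq:upper}
R_n\leq C\{w(n^{-1/2})+n^{-1/2}\},
\end{equation}
and Lemma~\ref{lem:mod} gives all four upper bounds.

\subsubsection{Bounding the risk from below}
1$^0$. {\em Reduction to one holomorphic function.} Let
\[
Q(z):=\frac{(z-a)^2(z-b)^2}{(z+ir_0)^8}.
\]
Suppose that $V=V_n$ is holomorphic in $G$, continuous on the closure of $\rH$, continuously differentiable on $\rR\setminus\{a,b\}$, and satisfies
\begin{gather}
|V|\leq C|Q|\ \mbox{ in }G,\qquad|V'(x)|\leq C(1+|x|)^{-4}\ \mbox{ on }\rR\setminus\{a,b\},\label{eq:c1}\\
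\int_0^\infty\big(|\tilde V|^2+|\tilde V'|^2\big)(1+\omega)^{2\nu+2\max\{\beta,1\}}e^{-2\gamma\omega^\beta}d\omega\leq C/n,\label{eq:c2}
\end{gather}
where $\tilde V'$ is the derivative of $\tilde V$. We claim that $R_n\geq c|V(x_0)|$.
\par
After multiplying $V$ by a unimodular constant, we may assume $V(x_0)\geq0$. Let $u=\Re V$ on $\rR$. This function is Lipschitz and vanishes at infinity, and $\{V(z)+\overline{V(\bar z)}\}/2$ is a bounded extension of it to $\Omega$. By (\ref{eq:c1}), for a small constant $c_3>0$ both $F_*$ and $F_*+c_3u$ belong to $\cA(\Omega,M)$.
\par
The error lies in some bounded interval with probability at least $1/2$, so $(f_**f_\epsilon)(y)\geq c/(1+y^2)$. The $\chi^2$ divergence between the two laws of $Y_1$ is thus at most
\begin{equation}\label{eq:chi}
C\int(1+y^2)(u'*f_\epsilon)^2(y)\,dy.
\end{equation}
The transform of $u'*f_\epsilon$ is $i\omega\tilde u\,\overline{\phi_\epsilon}$, which is locally Lipschitz by Assumption~\ref{as:2}. By (\ref{eq:c1}) and Cauchy's theorem, $\tilde V$ vanishes on the negative half-line, so $\tilde u=\tilde V/2$ on the positive one. Plancherel's theorem and the two assumptions now bound (\ref{eq:chi}) by a multiple of the integral in (\ref{eq:c2}). The $\chi^2$ divergence between the laws of the two samples is therefore bounded. Le Cam's two-point bound (Tsybakov, 2009, Section 2.4) then shows that the risk is at least a constant times $c_3u(x_0)$, as claimed.
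\par
2$^0$. {\em A way to verify (\ref{eq:c1}).} Let $\lambda\geq2$. Let $g$ be holomorphic in $D_\gamma$, with
\begin{equation}\label{eq:g}
\lambda\max\{\Im z,0\}\leq\Re g(z)\leq C\lambda,
\end{equation}
and suppose that $\Re g$ has the boundary value $\ln\lambda$ on the open rays. We show that $Qe^{-g}$ satisfies the derivative bound in (\ref{eq:c1}), uniformly in $\lambda$. On the real line
\[
|Q(x)|\leq C\min\{d(x),1\}^2(1+|x|)^{-4},\qquad|Q'(x)|\leq C(1+|x|)^{-4}.
\]
If $x$ is on an open ray, $\Re g-\ln\lambda$ extends by reflection to the disc of radius $\min\{d(x),\gamma\}$ about $x$, and is bounded there by $C\lambda$. The gradient estimate for harmonic functions gives $|g'(x)|\leq C\lambda/\min\{d(x),1\}$. Since $|e^{-g(x)}|=1/\lambda$, the bound follows.
\par
If $x\in(a,b)$, admissibility provides a disc of radius $r=cd(x)$ about $x$ inside $D_\gamma$. So $|g'(x)|\leq C\lambda/d(x)$, and Harnack's inequality gives $\Re g(x)\geq\Re g(x+ir/2)/3\geq\lambda r/6$. Hence
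\[
|(Qe^{-g})'(x)|\leq C+C\lambda d(x)e^{-c\lambda d(x)}\leq C.
\]
\par
3$^0$. {\em The case $\beta>1$.} Let $\Theta$ be holomorphic in $G$, with real part equal to the harmonic measure of $\Sigma$ in $G$. Put
\[
\lambda=\lambda_n+1,\qquad g=-i\lambda\psi+\Theta\ln\lambda,\qquad V=Qe^{-g}.
\]
By Lemma~\ref{lem:geom}, $g$ satisfies the conditions of step 2$^0$, and the left inequality of (\ref{eq:g}) holds in all of $G$. So (\ref{eq:c1}) holds, and $|V(z)e^{-i\lambda z}|\leq|Q(z)|$ in $\rH$. By Cauchy's theorem $\tilde V(\omega)=0$ for $\omega\leq\lambda$. Elsewhere $|\tilde V|+|\tilde V'|\leq C$. Since $2\gamma\lambda^\beta\geq\ln n+2\gamma\lambda_n^{\beta-1}$, (\ref{eq:c2}) follows. Finally,
\[
|V(x_0)|=|Q(x_0)|\lambda^{-q}e^{-m\lambda},
\]
which proves the lower bounds in (i) and (ii).
\par
4$^0$. {\em The case $\beta=1$.} Put $\lambda=\lambda_n$ and $t=\gamma\lambda+(1+\nu)\ln\lambda$, so that $e^{-t}=n^{-1/2}\lambda^{-1-\nu}$. Let $g$ be holomorphic in $D_\gamma$, with a bounded real part whose boundary values are $t$ on $L_\gamma$, $\ln\lambda$ on the rays and $0$ on $\Gamma$. By the maximum principle (\ref{eq:g}) holds. We have to extend $f:=e^{-g}/(z+ir_0)$ above $L_\gamma$, at the price of a small correction.
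\par
Reflection across $L_\gamma$ shows that every derivative of $g$ is $O(\lambda)$ on that line. Write $\|\cdot\|_{(k)}$ for the $L^2$-Sobolev norm of order $k$ on $L_\gamma$. Then
\begin{equation}\label{eq:sob}
\|f\|_{(k)}\leq C_ke^{-t}\lambda^k
\end{equation}
for integers $k\geq0$, and by H\"older's inequality for all real $k\geq0$. Let
\[
S(z):=\frac1{2\pi i}\int_{L_\gamma}\frac{f(\zeta)}{\zeta-z}d\zeta,
\]
with $L_\gamma$ oriented from left to right. The boundary value of $S$ from above is the positive-frequency part of $f|_{L_\gamma}$. From below it is minus the negative-frequency part. Consequently $|S|\leq C\|f\|_{(1)}\leq C\lambda e^{-t}$ on both sides. Moreover, the function $f_1$ that equals $S$ above $L_\gamma$ and $f+S$ in $D_\gamma$ is continuous across the line, hence holomorphic in $G$, and it also satisfies (\ref{eq:sob}).
\par
Let $V=Qf_1$. Step 2$^0$, together with Cauchy's estimate for $S'$ on $\rR$, gives (\ref{eq:c1}). Moving the line of integration to $L_\gamma$ shows that $e^{-\gamma\omega}\tilde V(\omega)$ and $ie^{-\gamma\omega}\tilde V'(\omega)$ are the transforms of $V(x+i\gamma)$ and $(x+i\gamma)V(x+i\gamma)$. The functions $Q$ and $zQ$ and their derivatives are bounded on $L_\gamma$. So the integral in (\ref{eq:c2}) is at most $C\|f_1\|_{(\nu+1)}^2\leq C/n$. Finally, as $p(\gamma)<1$,
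\[
|V(x_0)|\geq ce^{-tp(\gamma)}\lambda^{-q(\gamma)}-C\lambda e^{-t}\geq c\,n^{-p(\gamma)/2}\lambda^{-(1+\nu)p(\gamma)-q(\gamma)}
\]
for large $n$. This proves (iii).
\par
5$^0$. {\em The case $\beta<1$.} Take $V(z)=\varepsilon Q(z)e^{i\mu z}$ with $\mu=\ln n/(4r_0)$ and $\varepsilon=n^{-1/2}\exp(\gamma\mu^\beta/2)$. Then $\varepsilon\mu e^{\mu r_0}\to0$, which gives (\ref{eq:c1}). The transform $\tilde V$ vanishes below $\mu$, and $|\tilde V|+|\tilde V'|\leq C\varepsilon$, which gives (\ref{eq:c2}). Thus $R_n\geq c\varepsilon$, and (iv) follows. \qed

\subsection{Proof of Remark 1}
The proof of (\ref{eq:upper}) is unchanged. Apply Lemma~\ref{lem:stab} to $v=u-u*\kappa$ with $\xi=C$, $h=1/N$ and $\eta=C\delta N^{\alpha-1}$, where $N=\ln(1/\delta)$. Since $p(h)\geq1-C/N$, we get $w(\delta)\leq C\delta N^{\alpha-1/2}$.
\par
For the lower bound, use the two-point argument above with
\[
u(z)=\varepsilon\,\kappa(\mu(z-x_0))\cos(3\mu(z-x_0)),\qquad\mu=\frac{\ln n}{20r_0},\quad\varepsilon=\frac{\mu^{\alpha-1/2}}{\sqrt n}.
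\]
Here $|u|\leq C\varepsilon e^{5\mu r_0}\leq C$ on $\Omega$, and $|u'(x)|\leq C(1+|x|)^{-4}$. The transform $\tilde u$ is supported in $\mu\leq|\omega|\leq5\mu$, and $|\tilde u|+|\tilde u'|\leq C\varepsilon/\mu$. So (\ref{eq:chi}) is at most $C\varepsilon^2\mu^{1-2\alpha}=C/n$, while $u(x_0)=\varepsilon\kappa(0)$. \qed

\subsection{Proof of Theorem 2}
Write $h=h_n$ and $p=p_n$. Let $V$ be given by (\ref{eq:V}) with $v=v_{F_X}$, so that $F_X(x_0)=ET_n+\Re V(x_0)$. We have $|V(x_0+i)|\leq\|v\|_1/\pi$. Since $\Re V$ is bounded in $G$, $|V'|\leq C$ on the segment from $x_0+i$ to $x_0$. Hence $|V(x_0)|\leq C$.
\par
After a conformal transfer of $D_h$ to the disc, Parseval's identity shows that $V$ belongs to the Hardy space $H^2$ and that
\[
\int|V|^2d\Pi_h\leq2\sup|\Re V|^2+|V(x_0)|^2\leq C.
\]
The function $n^{(\Psi-p)/2}$ is bounded, equals one at $x_0$, and has modulus $n^{-p/2}$ on $\Sigma\cup\Gamma$. The mean value formula for its product with $V$ gives
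\begin{equation}\label{eq:carleman}
\Big|V(x_0)-\int_{L_h}Vn^{(\Psi-p)/2}d\Pi_h\Big|\leq Cn^{-p/2}.
\end{equation}
On $L_h$ we estimate $V$ by
\[
\hat V(z):=\frac1\pi\int_1^{\lambda_n}e^{i\omega z}\,\frac{1-\chi(\omega)}{i\omega}\,\overline{\hat\phi_Y(\omega)/\phi_\epsilon(\omega)}\,d\omega.
\]
Since $E|\hat\phi_Y-\phi_X\phi_\epsilon|^2\leq1/n$ and $e^{-h\omega}\leq C|\phi_\epsilon(\omega)|$ for $\omega\leq\lambda_n$, Minkowski's inequality yields, for $z\in L_h$,
\begin{equation}\label{eq:Vhat}
\{E|\hat V(z)-V(z)|^2\}^{1/2}\leq\frac{C\ln\lambda_n}{\sqrt n}+\int_{\lambda_n}^\infty\frac{e^{-h\omega}}\omega d\omega\leq\frac{C\ln\ln n}{\sqrt n}.
\end{equation}
In the coordinate $s$, the restriction of $\Pi_h$ to $L_h$ has the density $\sin\pi p/\{2(\cosh\pi s+\cos\pi p)\}$, which is the Poisson kernel of the strip. Therefore (\ref{eq:new}) can be written as
\[
\hat F_\Omega=T_n+\Re\int_{L_h}\hat Vn^{(\Psi-p)/2}d\Pi_h.
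\]
The weight has modulus $n^{(1-p)/2}$ on $L_h$. So (\ref{eq:carleman}), (\ref{eq:Vhat}) and ${\rm var}(T_n)\leq C/n$ give the risk bound. The remaining assertions follow from $n^{-p/2}=\exp\{-\lambda_nhp(h)\}$ and Lemma~\ref{lem:geom}. \qed

\subsection{Proof of Theorem 3}
We first record two properties of the exponent. It is nondecreasing in $\Omega$, because $p(h)$ is nondecreasing in $\Omega$ and $m=\lim_{h\to\infty}hp(h)$. Also, with $\Omega^s:=x_0+s(\Omega-x_0)$,
\begin{equation}\label{eq:scale}
\cE(\Omega^s)\leq s\,\cE(\Omega),\qquad s\geq1.
\end{equation}
For $\beta>1$ there is equality, by scaling. For $\beta=1$, scaling replaces $p(\gamma)$ by $p(\gamma/s)$. From the height $\gamma/s$ a Brownian motion reaches $L_\gamma$ before $\rR$ with probability $1/s$, so $p(\gamma)\geq p(\gamma/s)/s$.
\par
(i) At $F=F_X$, the left side of (\ref{eq:conf}) has mean at most $C(\lambda_n/n)^{1/2}$. It changes by at most $C\lambda_n^{1/2}/n$ when one observation is changed. The bounded differences inequality gives
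\[
P(F_X\notin\cC_n)\leq\exp\{-c(\ln n)^2\}\leq n^{-2}
\]
for large $n$, uniformly in $F_X$. Since $\int_{2\lambda_n}^\infty|\phi_\epsilon|^2d\omega=o(1/n)$, any $F_1,F_2\in\cC_n$ satisfy
\begin{equation}\label{eq:diam}
\|A(F_1-F_2)\|_2\leq2\delta_n,\qquad|((F_1-F_2)*\kappa)(x_0)|\leq2\delta_n.
\end{equation}
The length of $J(\Omega,M)$ is therefore at most $w(2\delta_n)+2\delta_n$. Let $\varphi_n(\Omega,M)$ be the bound of Lemma~\ref{lem:mod} for $w(2\delta_n)$, plus $2\delta_n+1/n$. The value of $\lambda$ that corresponds to $2\delta_n$ is $\lambda_n+O(\lambda_n^{1-\beta}\ln\ln n)$, so $\varphi_n$ has the stated form.
\par
(ii) If $F_X\in\cC_n\cap\cA(\Omega,M)$, both $\hat F_A$ and $F_X(x_0)$ lie in $J(\Omega,M)$. The event $F_X\notin\cC_n$ adds at most $1/n$ to the root mean square error.
\par
(iii) Write $\cA_j=\cA(\Omega_j,M_j)$. We claim that $F_X\notin\cA_j$ implies $\inf_{F\in\cA_j}\|A(F-F_X)\|_2>0$. Suppose that the infimum is zero. As $\phi_\epsilon$ has no zeros, there are $F_l\in\cA_j$ with $\phi_{F_l}\to\phi_X$ almost everywhere, and so $F_l\to F_X$ weakly. By Montel's theorem, a subsequence of the extensions converges in $\Omega_j$ to a holomorphic function bounded by $M_j$. This function agrees with $F_X$ at its continuity points in $\Omega_j\cap\rR$, and hence on the whole interval. Thus $F_X\in\cA_j$, which proves the claim.
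\par
Fix $s\in(0,1)$. By convexity there is a $j$ with $\Omega^s\subset\Omega_j$, $\overline{\Omega_j}\subset\Omega$ and $F_X\in\cA_j$. Let $n$ be large and suppose that $F_X\in\cC_n$. By the claim and (\ref{eq:diam}), for each $l\leq j$ the interval $J(\Omega_l,M_l)$ either is empty or contains $F_X(x_0)$. Therefore $F_X(x_0)\in K_j\subset J(\Omega_j,M_j)$, and $K_n\subset K_j$. The root mean square error of $\hat F_U$ is thus at most $\varphi_n(\Omega_j,M_j)$. By (\ref{eq:scale}), $\cE(\Omega_j)\geq\cE(\Omega^s)\geq s\,\cE(\Omega)$. Let $s\uparrow1$. \qed

\subsection{Proof of Theorem 4}
Let $\Omega_0=\Omega_1\cap\Omega_2$. Both classes are contained in $\cA(\Omega_0,M)$, so Theorem~\ref{th:rates} gives the upper bound.
\par
1$^0$. For the lower bound, fix $1<s'<s$. Let $u=u_n$ be the perturbation constructed in the proof of Theorem~\ref{th:rates} for the domain $\Omega_0^s=\Omega_1^s\cap\Omega_2^s$. It is bounded by $C$ on that domain, it satisfies $|u'(x)|\leq C(1+|x|)^{-4}$, the quantity (\ref{eq:chi}) is at most $C/n$, and
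\[
u(x_0)\geq\exp\{-(\cE(\Omega_0^s)+o(1))\lambda_n\}.
\]
Every holomorphic function on the intersection of two plane domains is the difference of functions holomorphic on the two domains (H\"ormander, 1990, Theorem 1.4.5). By the open mapping theorem for Fr\'echet spaces, we can therefore write $u=w_1-w_2$ on $\Omega_0^s$, where $w_l$ is holomorphic on $\Omega_l^s$ and $|w_l|+|w_l'|\leq C$ on the closure of $\Omega_l^{s'}$, with $C$ independent of $n$. Replacing $w_l(z)$ by $\{w_l(z)+\overline{w_l(\bar z)}\}/2$ makes $w_l$ real on the real axis.
\par
Define $w_0=w_1$ on $\Omega_1^s\cap\rR$ and $w_0=w_2+u$ on $\Omega_2^s\cap\rR$. The two definitions agree on the overlap. Let $\zeta$ be a smooth function with compact support in $(\Omega_1^{s'}\cup\Omega_2^{s'})\cap\rR$ that equals one on $(\Omega_1\cup\Omega_2)\cap\rR$. Choose the scale of $F_*$ so that $|F_*|\leq3/4$ on $\Omega_1\cup\Omega_2$, and put
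\[
F_1=F_*+c_3\zeta w_0,\qquad F_2=F_1-c_3u.
\]
For a small constant $c_3>0$, both are distribution functions with densities at least $f_*/2$. On $\Omega_l\cap\rR$ we have $F_l=F_*+c_3w_l$, so $F_l\in\cA(\Omega_l,M)$ for $l=1,2$. The $\chi^2$ divergence between the two laws of $Y_1$ is again bounded by (\ref{eq:chi}). Hence the minimax risk over the union is at least $cu(x_0)$. Now use (\ref{eq:scale}) and let $s\downarrow1$.
\par
2$^0$. Suppose that $\Omega_0\neq\Omega_1$, and attach the index $0$ or $1$ to the objects associated with these domains. Both domains are open, convex and symmetric. So the lower half of $\Omega_1$ contains points inside $\Omega_0$ and points outside its closure. Being connected, it contains a point of $\Gamma_0$. The function $\Im\psi_1-\Im\psi_0$ is bounded and harmonic in $G_0$. Its boundary values are continuous and nonnegative, and they are positive at that point. It is therefore positive at $x_0$, that is, $m_1>m_0$. The same argument, applied to the difference of the harmonic measures of $L_\gamma$, gives $p_1(\gamma)>p_0(\gamma)$. Thus $\cE(\Omega_0)<\cE(\Omega_1)$, and similarly for $\Omega_2$.
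\par
3$^0$. An estimator that attains both minimax exponents has the exponent $\min\{\cE(\Omega_1),\cE(\Omega_2)\}$ on the union. By steps 1$^0$ and 2$^0$, this is impossible unless the domains are nested. If they are nested, Theorem~\ref{th:adapt}(ii) provides such an estimator. \qed

\end{document}
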